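# A SMOOTHNESS THRESHOLD FOR CONCAVE TEAM OPTIMIZATION PROBLEMS WITH SHARED OR DETERMINISTIC INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothness of optimal strategies is studied for static teams with strongly concave utility and unconstrained decisions, whose observations are smooth fibre bundle maps on a compact state space. No joint density of the observations is required. For weakly coupled utilities, $\mathcal C^k$ marginal utilities are shown to give $\mathcal C^k$ optimal strategies when a number $r_k$, which measures the sensitivity of higher-order beliefs, is less than one. For real-analytic observations and even $k$, this condition is also necessary. For scalar real-analytic observations, the information structures on which all smooth, strongly concave, quadratic teams have smooth solutions are characterized. Without weak coupling, $\mathcal C^k$ regularity is proved when the common knowledge of every coalition is a smooth signal satisfying a bracket condition. This covers every pattern of shared coordinates. In two-person quadratic examples with real-analytic data, the optimal strategies are Weierstrass's nowhere differentiable function or are unbounded on every interval.

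**Key words.** information structure, team utility, common knowledge, higher-order beliefs, regularity of optimal strategies, suboptimal solutions

**AMS subject classifications.** 90B50, 90C15, 91A35, 49N60, 37C30

## 1. Introduction

A *team* is a group of *decision makers (DMs)* who maximize one expected utility while observing different things. Each DM selects a *strategy*, i.e., a map from its observation to its decision. The team is *static* when the observations do not depend on the decisions [14, 16].

Optimal strategies are rarely available in closed form, so they are approximated by combinations of simple functions. Guarantees for such schemes rest on smoothness of the unknown optimum. Gnecco, Sanguineti, and Gaggero [6] carried out this program for a *stochastic information structure*, in which the state and all the observations have a smooth positive joint density. Under concavity and interiority assumptions, they showed that $\mathcal C^m$ data give optimal strategies with Lipschitz derivatives up to order $m-2$, and they deduced approximation rates. Lipschitz continuity was obtained earlier in [5]. For Bayesian games, Hölder and Lipschitz equilibria are obtained in [8] and [20], where each player's beliefs about the others are Lipschitz in total variation.

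In these works, the best response to *any* bounded measurable strategy is already regular. That mechanism fails as soon as two DMs read the same sensor, one DM passes a measurement to another, or a DM remembers an earlier observation. It also fails in general for the *deterministic information structures* of Marschak and Radner [14]. Any regularity must then come from optimality of the team as a whole.

We ask which information structures give smooth optimal strategies. We work with strongly concave utilities, unconstrained decisions, and observations that are smooth fibre bundle maps on a compact manifold. A *chain of beliefs* starts from an observation of one DM, passes to an observation that this DM considers possible for another, and so on. When the first observation moves, part of the motion can be absorbed along the chain, and the rest reaches its end. The growth of this remainder defines numbers $r_k$, which also involve the coupling among the decisions, and a number $\Lambda$, which depends only on the observation maps. Our results are the following.

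(i) For weakly coupled utilities, $\mathcal C^k$ marginal utilities give $\mathcal C^k$ optimal strategies if $r_k<1$. For real-analytic observations and even $k$, the converse holds (Theorem 3.2). So a real-analytic structure has this property for all orders and all weak couplings iff $\Lambda\le1$.

(ii) If $\Lambda\le 1$, every smooth quadratic team has a smooth solution, however strong the coupling. For scalar real-analytic observations this is an equivalence, and $\Lambda\le1$ can be tested on closed chains (Theorems 3.4 and 3.5).

(iii) If the common knowledge of each coalition is a smooth signal satisfying a bracket condition, then $\mathcal C^k$ regularity holds for all strongly concave utilities (Theorem 3.6). This includes arbitrary sharing of coordinates among any number of DMs.

(iv) Real-analytic quadratic teams can have nowhere differentiable, or nowhere locally bounded, optimal strategies. The loss of Gaussian approximations can then decay more slowly than any prescribed power (section 5).

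Several tools come from other fields. Samet [19] described higher-order expectations by a Markov chain. Growth rates of derivatives govern the essential spectrum of transfer operators of expanding maps [7, 17], and two-norm inequalities go back to [12]. Absorbing part of a variation in the noise and integrating by parts is a device of Malliavin calculus, used in this partial form in [9]. Bracket conditions for smoothing come from [4, 11]. Limited smoothness of optimal policies is known in centralized infinite-horizon problems [1]. We know of no earlier necessary and sufficient condition on an information structure for smoothness of team-optimal strategies.

Section 2 states the problem and the assumptions. Section 3 contains the regularity theorems, and section 4 applies them to suboptimal strategies. Section 5 solves an example, and section 6 discusses scope and limitations. The proofs are collected in section 7.

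## 2. Problem formulation

By a *manifold* we mean a compact smooth Riemannian manifold of pure dimension, possibly disconnected and possibly with corners. Boxes, tori, and finite sets are examples. The model consists of the following.

- A static team of $n\ge2$ DMs.
- A *state of the world* $x$ in a manifold $X$. It includes all measurement noises.
- The *observation* $y_i=\eta_i(x)$ of DM $i$, in a manifold $Y_i$ of dimension $d_i$.
- The *strategy* $s_i:Y_i\to\mathbb R^{l_i}$ and the *decision* $a_i=s_i(y_i)$.
- A continuous *team utility* $u(x,a)$, where $a=(a_1,\dots,a_n)$.

We write $s\circ\eta\triangleq(s_1\circ\eta_1,\dots,s_n\circ\eta_n)$.

**Problem TO (team optimization).** *Find square-integrable strategies $s^\circ=(s_1^\circ,\dots,s_n^\circ)$ that maximize $v(s)\triangleq\mathbb E\{u(x,s\circ\eta(x))\}$.*

*Assumption A1.* The state has a smooth positive density. Each $\eta_i:X\to Y_i$ is a smooth fibre bundle, i.e., locally over $Y_i$ it is a projection $U\times F\to U$ with $F$ a nonempty manifold.

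For manifolds without boundary, this just says that $\eta_i$ is a surjective submersion. The information structure is *analytic* if $X$ and the $Y_i$ are real-analytic without boundary and the $\eta_i$ are real-analytic. The structure of [6], on boxes, is the case $X=X_0\times Y_1\times\dots\times Y_n$ with coordinate projections.

In a local trivialization $\Phi$, the conditional expectation is

$$P_i[\varphi](y)\triangleq\mathbb E\{\varphi\mid\eta_i=y\}=\int_F\varphi(\Phi(y,t))\,p(y,t)\,dt,\tag{1}$$

with $p$ smooth and positive. We always use this version, which is defined for every $y$.

For $k\ge1$, we call $u$ *$k$-smooth* if the marginal utility $\nabla_au$ is of class $\mathcal C^k$ in $(x,a)$. We call $u$ *quadratic* if $u=g(x)\cdot a-\frac12a^TQ(x)a$.

*Assumption A2.* The utility is $1$-smooth, and $\mu\,\mathrm{Id}\le-\nabla_a^2u\le L\,\mathrm{Id}$ for constants $0<\mu<L$.

Under A1 and A2, $v$ is continuous and strongly concave on a Hilbert space. So Problem TO has a solution, unique up to null sets. It is characterized by the stationarity conditions (cf. [16])

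$$P_i[\nabla_{a_i}u(x,s^\circ\circ\eta)]=0,\qquad i=1,\dots,n.\tag{2}$$

We say that $s^\circ$ is of class $\mathcal C^k$ if it has a version of that class.

A *coupling matrix* is a symmetric nonnegative $n\times n$ matrix $\Theta=(\theta_{ih})$ with zero diagonal and spectral radius less than one.

*Assumption A3.* For a coupling matrix $\Theta$, one has $\nabla^2_{a_ia_i}u\le-\mathrm{Id}$ and $\|\nabla^2_{a_ia_h}u\|\le\theta_{ih}$ for $h\ne i$.

Utilities satisfying A2 and A3 are called *weakly coupled*. The first inequality is a choice of units. For two DMs, A3 says that the cross effect is smaller than the own curvature, as in [6, Theorem 3.3].

Let $V_i\triangleq\ker d\eta_i$ be the bundle of directions that DM $i$ cannot see. The last assumption is an alternative to A3.

*Assumption A4.* For every nonempty $I\subseteq\{1,\dots,n\}$ there are a manifold $Y_I$ and fibre bundles $\pi_{I,i}:Y_i\to Y_I$, $i\in I$, such that $\eta_I\triangleq\pi_{I,i}\circ\eta_i$ does not depend on $i$. Moreover, the smooth sections of $V_i$, $i\in I$, and their iterated Lie brackets span $V_I\triangleq\ker d\eta_I$ at every point.

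Thus $\eta_I$ is common knowledge in $I$ in the sense of Aumann [2], and infinitesimally nothing else is. The manifold $Y_I$ may be a point.

*Example: Production with an uncertain sensor gain.* Two divisions of a firm face a seasonal price, whose phase $\omega$ is uniform on $\mathbb T=\mathbb R/\mathbb Z$. The first observes $\omega$. The second reads a phase sensor whose gain is $1$ or an integer $b\ge2$, with equal probabilities. So $X=\mathbb T\times\{0,1\}$ has the uniform law, and

$$\eta_1(\omega,e)=\omega,\qquad \eta_2(\omega,e)=b^e\omega \pmod 1.\tag{3}$$

The decisions are deviations from nominal production levels. With a quadratic cost as in [6, section 2] and $0<\theta<1$, the profit is

$$u=a_1\cos2\pi\omega-\tfrac12a_1^2+\theta a_1a_2-\tfrac12a_2^2.\tag{4}$$

All the data are real-analytic, and A1–A3 hold. We solve this problem in section 5.

## 3. Smooth optimal strategies

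Assumption A1 is in force from now on. A *word* of length $N$ is a sequence $w=(i_0,\dots,i_N)$ of DMs. A *chain* along $w$ is a sequence $z=(x_1,\dots,x_N)$ of states with $\eta_{i_t}(x_{t+1})=\eta_{i_t}(x_t)$ for $1\le t<N$. Its observations are $y_0=\eta_{i_0}(x_1)$ and $y_t=\eta_{i_t}(x_t)$.

The chains form a manifold $\mathcal Z_w$. Put $\alpha(z)\triangleq y_0$ and $\beta(z)\triangleq y_N$. The map $\alpha$ is a fibre bundle, being a composition of pullbacks of the bundles $\eta_i$. Given $y_0=y$, draw each $x_t$ from the law of the state conditioned on $\eta_{i_{t-1}}=y_{t-1}$. This gives a probability $\mathbb P_{w,y}$ on $\alpha^{-1}(y)$, with a positive density that is smooth in $z$ and $y$.

The displacements of the end of a chain that are possible with its start held fixed form the subspace

$$R(z)\triangleq d\beta(\ker d\alpha(z)).$$

For a tangent vector $\xi$ at $\alpha(z)$, choose $\dot z$ with $d\alpha\,\dot z=\xi$. Let $A(z)\xi$ be the component of $d\beta\,\dot z$ orthogonal to $R(z)$. It does not depend on $\dot z$, and it is the smallest displacement of the end compatible with the displacement $\xi$ of the start. The *sensitivity* of the chain is $\sigma(z)\triangleq\|A(z)\|$.

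For a nonnegative matrix $\Theta$ with zero diagonal, let $\theta_w\triangleq\prod_t\theta_{i_{t-1}i_t}$ and

$$M_N(k,\Theta)\triangleq\max_i\sup_{y\in Y_i}\sum_{w}\theta_w\,\mathbb E_{w,y}\{\sigma^k\},\qquad r_k(\Theta)\triangleq\lim_{N\to\infty}M_N(k,\Theta)^{1/N}.\tag{5}$$

The sum is over the words of length $N$ with $i_0=i$. Let $r_0(\Theta)$ be the spectral radius of $\Theta$, and let $\Theta_*$ have all off-diagonal entries equal to $1/(n-1)$. The *expansion rate* of the information structure is

$$\Lambda\triangleq\lim_{k\to\infty}r_k(\Theta_*)^{1/k}.$$

**Lemma 3.1.** *The limit in (5) exists and equals the infimum over $N$. The sequence $r_k(\Theta_*)^{1/k}$ is nondecreasing and bounded, and $\Lambda$ depends only on $\eta_1,\dots,\eta_n$. For $1\le j\le k$,*

$$r_j(\Theta)\le r_0(\Theta)^{1-j/k}\,r_k(\Theta)^{j/k},\qquad r_k(\Theta)\le r_0(\Theta)\,\Lambda^k.\tag{6}$$

For the structure of [6], a single step between different DMs absorbs every displacement, so $\Lambda=0$. If the DMs observe overlapping sets of coordinates of a box, then $\sigma\le1$ and $\Lambda\le1$.

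The next theorem identifies $r_k=1$ as the threshold for $\mathcal C^k$ regularity.

**Theorem 3.2.** *Let $\Theta$ be a coupling matrix and $k\ge1$.*

(i) *If $r_k(\Theta)<1$, then $s^\circ$ is of class $\mathcal C^k$ for every $k$-smooth utility satisfying A2, and A3 with $\Theta$.*

(ii) *If the structure is analytic, $k$ is even, and $r_k(\Theta)\ge1$, then there is a $k$-smooth quadratic utility with scalar decisions, satisfying A2, and A3 with $\Theta$, for which $s^\circ$ is not of class $\mathcal C^k$.*

**Corollary 3.3.** *For an analytic structure, $\Lambda\le1$ iff for every $k$ every weakly coupled $k$-smooth utility has $\mathcal C^k$ optimal strategies. If $\Lambda>1$, there are counterexamples with arbitrarily small coupling matrix.*

For smooth quadratic utilities, weak coupling can be dropped.

**Theorem 3.4.** *If $\Lambda\le1$, then $s^\circ$ is of class $\mathcal C^\infty$ for every $\mathcal C^\infty$ quadratic utility satisfying A2.*

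For scalar observations we obtain a converse with $\mathcal C^\infty$ data. Suppose that each $Y_i$ is a circle. A step from DM $i$ to DM $h\ne i$ at the state $x$ is *rigid* if the level sets of $\eta_i$ and $\eta_h$ through $x$ coincide near $x$. Its *magnification* is $m_{ih}(x)\triangleq|d\eta_h(x)|/|d\eta_i(x)|$. The magnification of a chain of rigid steps is the product over its steps. A *loop* is such a chain with $i_N=i_0$ and $y_N=y_0$.

**Theorem 3.5.** *Let the structure be analytic and each $Y_i$ a circle. The following are equivalent, where decisions of all finite dimensions are allowed.*

(a) *$\Lambda\le1$.*

(b) *Every loop has magnification one.*

(c) *Every $\mathcal C^\infty$ quadratic utility satisfying A2 has $\mathcal C^\infty$ optimal strategies.*

(d) *Every $\mathcal C^\infty$ weakly coupled utility has $\mathcal C^\infty$ optimal strategies.*

Noise alone does not ensure (b). Let one DM observe $p\in\mathbb R\cup\{\infty\}$, and let the other observe $p\exp(\cos2\pi t)$, where $t\in\mathbb T$ is noise. The steps at $(p,t)=(0,0)$ and $(0,1/2)$ form a loop of magnification $\exp(2)$.

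Our last regularity theorem applies to all strongly concave utilities.

**Theorem 3.6.** *Let A4 hold and $k\ge1$. Then $s^\circ$ is of class $\mathcal C^k$ for every $k$-smooth utility satisfying A2.*

**Corollary 3.7.** *Let $X$ be a box with a smooth positive density, and let each DM observe an arbitrary subset of the coordinates. If $u$ is of class $\mathcal C^m$, $m\ge2$, and satisfies A2, then $s^\circ$ is of class $\mathcal C^{m-1}$ up to the boundary.*

## 4. Accuracies of suboptimal strategies

By (2) and Taylor's formula, under A2 every square-integrable $s$ satisfies

$$\frac\mu2\sum_i\mathbb E|s_i-s_i^\circ|^2\le v(s^\circ)-v(s)\le\frac L2\sum_i\mathbb E|s_i-s_i^\circ|^2.\tag{7}$$

Hence the results of section 3 carry the approximation method of [6] over to shared information. We record the case of a sigmoid, i.e., a bounded measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$.

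**Proposition 4.1.** *Let the $Y_i$ be boxes, and let the hypotheses of Theorem 3.2(i) or Theorem 3.6 hold with $k>1+\max_id_i/2$. Fix a sigmoid. There is $C$ such that, for each $\nu\ge1$, some strategies whose components are affine combinations of $\nu$ sigmoidal ridge functions satisfy $v(s^\circ)-v(s)\le C/\nu$.*

The constant $C$ may depend on the dimensions. The next section shows that the exponent can be lost when $r_1>1$.

## 5. Application example: Production with an uncertain sensor gain

Define $\zeta\in(0,1)$ by $\theta=2\zeta/(1+\zeta^2)$.

**Instance A.** The structure is (3) and the utility is (4).

**Proposition 5.1.** *In Instance A,*

$$s_1^\circ(y)=(1+\zeta^2)\sum_{t=0}^\infty\zeta^{2t}\cos(2\pi b^ty),\qquad s_2^\circ=\zeta s_1^\circ.$$

*For $\theta_{12}=\theta$ one has $r_k=\theta\cosh(\frac k2\ln b)$, and $\Lambda=\sqrt b$. For every $k\ge1$, $s^\circ$ is of class $\mathcal C^k$ iff $r_k<1$. If $r_1\ge1$, both strategies are nowhere differentiable.*

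The optimal production plan is thus Weierstrass's function. Here one real-analytic utility attains the threshold of Theorem 3.2 at every order, odd or even.

**Proposition 5.2.** *In Instance A, suppose that $\gamma\triangleq\ln(\zeta^{-2})/\ln b<1$. There is $c>0$ such that*

$$v(s^\circ)-v(s)\ge c\,\nu^{-2\gamma/(1-\gamma)}$$

*whenever $s_1$ is, on $[0,1)$, an affine combination of $\nu$ Gaussians with arbitrary centers and widths, or of $\nu$ ramp or step sigmoids with arbitrary parameters.*

For any fixed coupling $\theta$, the exponent tends to zero as $b\to\infty$.

**Instance B.** Keep the structure (3) and fix $0<\kappa<1$. Put $\varphi(\omega)\triangleq(1+\kappa\cos2\pi\omega)^{1/2}$ and

$$u=a_1\frac{\cos2\pi\omega}{\varphi(\omega)}-\tfrac12a_1^2+\theta\,\varphi(\omega)^e a_1a_2-\tfrac12\varphi(\omega)^{2e}a_2^2.\tag{8}$$

Choose $\theta$ so that $\zeta^2\varphi(0)=1$. This utility is real-analytic and quadratic, and it satisfies A2.

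**Proposition 5.3.** *In Instance B, both optimal strategies are essentially unbounded on every interval.*

## 6. Discussion

**6.1. The role of joint concavity.** The results of [6] need only concavity in each decision separately, so they are not contained in ours. With shared information, separate concavity is insufficient. Let both DMs observe $y\in[-1,1]$, and let
$$u=2a_1a_2-\sum_i(a_i^2/2+a_i^4)+y(a_1+a_2).$$
The optimal decisions jump from $-1/2$ to $1/2$ at $y=0$.

**6.2. Application to network teams.** Neighboring routers typically observe some of the same queues, which rules out a joint density of the observations. For utilities satisfying A2, Corollary 3.7 allows every such pattern, including cyclic ones. Neither nested information nor independent coordinates are needed.

**6.3. Extension to $n$-person games.** The proof of Theorem 3.2(i) uses only best responses and does not use the symmetry of $\Theta$. Suppose that each player has its own $k$-smooth utility, satisfying its own row of A3. If $r_0(\Theta)<1$ and $r_k(\Theta)<1$, the same proof shows that the unique bounded Bayesian equilibrium is of class $\mathcal C^k$.

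**6.4. Limitations.** For vector observations, the counterexamples of Theorem 3.2(ii) are only $k$-smooth. We do not know whether $\Lambda>1$ then always gives a $\mathcal C^\infty$ counterexample. We have no necessary and sufficient condition for strongly coupled nonquadratic utilities, and we do not treat constraints on the decisions.

## 7. Proofs

Write $\mathcal C^j$ for $\prod_i\mathcal C^j(Y_i,\mathbb R^{l_i})$. Let $\mathcal F^j$ be the space of tuples $F=(F_i)$ of continuous fields of symmetric $j$-linear $\mathbb R^{l_i}$-valued forms on $Y_i$. Put $F[\xi]\triangleq F[\xi,\dots,\xi]$ and $\|F\|\triangleq\max_i\sup_{y,|\xi|\le1}|F_i(y)[\xi]|$.

Let $D^jf\in\mathcal F^j$ be the symmetrized $j$th covariant derivative, and put $\|f\|_j\triangleq\max_{p\le j}\|D^pf\|$. Reordering derivatives changes only terms of lower order.

Differentiate (1) and patch with a partition of unity on $Y_i$. This gives a smooth right inverse $H_i$ of $d\eta_i$ and a smooth field of linear forms $c_i$ with
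$$d(P_i\varphi)\xi=P_i[d\varphi\,H_i\xi+\varphi\,c_i\xi].$$
Set $J_{ih}\triangleq d\eta_hH_i$, so that $J_{ii}=\mathrm{Id}$. For a continuous block matrix field $B=(B_{ih})$ on $X$, define

$$(T_Bf)_i\triangleq P_i\Big[\sum_hB_{ih}\,f_h\circ\eta_h\Big],\qquad (T_B^{(j)}F)_i[\xi]\triangleq P_i\Big[\sum_hB_{ih}\,(F_h\circ\eta_h)[J_{ih}\xi]\Big].$$

If $\Psi$ is of class $\mathcal C^j$ and $s\in\mathcal C^j$, repeated differentiation gives

$$D^jP_i[\Psi(x,s\circ\eta)][\xi]=P_i\Big[\sum_h\partial_{a_h}\Psi\;D^js_h[J_{ih}\xi]\Big]+\mathcal R(s)[\xi],\tag{9}$$

where $\mathcal R$ is defined and continuous on $\mathcal C^{j-1}$.

For a chain along $w$, let $J_w(z)\triangleq J_{i_{N-1}i_N}(x_N)\cdots J_{i_0i_1}(x_1)$. Lifting $\xi$ step by step with the $H_i$ shows that $J_w\xi=d\beta\,\dot z$ for some $\dot z$ with $d\alpha\,\dot z=\xi$. Hence $A\xi$ is the projection of $J_w\xi$ onto $R^\perp$, and $\sigma\le C^N$.

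*Proof of Lemma 3.1.* Concatenating minimizing variations of two consecutive chains gives $\sigma(zz')\le\sigma(z)\sigma(z')$. By the Markov property, $M_N$ is submultiplicative in $N$. This proves the first statement.

Hölder's inequality for the measure $\sum_w\theta_w\mathbb P_{w,y}$ gives the first inequality in (6). Since $r_0(\Theta_*)=1$, the sequence $r_k(\Theta_*)^{1/k}$ is nondecreasing. It is bounded because $\sigma\le C^N$.

A change of metrics changes $\sigma$ by a factor bounded independently of $N$. A change of density changes $\mathbb P_{w,y}$ by a factor between $C^{-N}$ and $C^N$. Neither affects $\Lambda$.

Finally, $\Theta\le c\,\Theta_*$ for some $c$, so $r_p(\Theta)\le c\Lambda^p$. Thus $r_k\le r_0^{1-k/p}(c\Lambda^p)^{k/p}$ for $p>k$. Let $p\to\infty$. $\square$

For $j\ge1$ and a bounded operator $\mathcal A$ on $\mathcal F^j$, let $|\mathcal A|_e$ be the infimum of the $c\ge0$ for which there is $C$ with

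$$\|\mathcal AD^jf\|\le c\|D^jf\|+C\|f\|_{j-1}\qquad\text{for all }f\in\mathcal C^j.$$

This is a seminorm, bounded by the operator norm. If $\mathcal A$ is a sum of products of operators $T_B^{(j)}$, then for every bounded $\mathcal A'$

$$|\mathcal A'\mathcal A|_e\le|\mathcal A'|_e\,|\mathcal A|_e.\tag{10}$$

Indeed, for smooth fields $B$, (9) gives $\mathcal AD^jf=D^jWf+O(\|f\|_{j-1})$. Here $W$ is the corresponding sum of products of the $T_B$, which is bounded on $\mathcal C^j$ and $\mathcal C^{j-1}$. This implies (10). The general case follows by uniform approximation of the fields.

Let $\phi$ be a continuous matrix function on $\mathcal Z_w$, and let $J(z):T_{\alpha(z)}Y_{i_0}\to T_{\beta(z)}Y_{i_N}$ be a continuous field of linear maps. Let $T[w,\phi,J]$ be the operator on $\mathcal F^j$ whose only nonzero component, of index $i_0$, is
$$(y,\xi)\mapsto\mathbb E_{w,y}\{\phi\,F_{i_N}(\beta)[J\xi]\}.$$
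Expanding a power over the words of length $N$ gives

$$(T_B^{(j)})^N=\sum_wT[w,B_w,J_w],\qquad B_w\triangleq B_{i_0i_1}(x_1)\cdots B_{i_{N-1}i_N}(x_N).\tag{11}$$

**Lemma 7.1.** (a) *One has*
$$|(T_B^{(j)})^N|_e\le\max_i\sup_{y\in Y_i}\sum_{w:\,i_0=i}\mathbb E_{w,y}\{\|B_w\|\sigma^j\}.$$

(b) *Suppose that, for every $y$, the range of $J-J_w$ lies in $R$ $\mathbb P_{w,y}$-almost surely. Then $|T[w,\phi,J]-T[w,\phi,J_w]|_e=0$.*

*Proof. Step 1.* Call $\tilde J$ *special* if $\tilde J=J_w+d\beta\,Z$, where $Z$ is a smooth field of linear maps into $\ker d\alpha$ that vanishes near the boundaries of the fibres of $\alpha$. We first prove (b) for special fields. By uniform approximation, we may take $\phi$ smooth.

By multilinearity, $D^jf[\tilde J\xi]-D^jf[J_w\xi]$ is a sum of $j$ terms $D^jf[d\beta\,Z\xi,\xi_2,\dots,\xi_j]$, where each $\xi_p$ is $\tilde J\xi$ or $J_w\xi$. Up to $O(\|f\|_{j-1})$, such a term is the derivative of $D^{j-1}f(\beta)[\xi_2,\dots,\xi_j]$ along the vector field $Z\xi$ on $\alpha^{-1}(y)$. Integration by parts on this fibre produces no boundary term. It bounds the expectation by $C\|f\|_{j-1}$, uniformly in $y$ and $|\xi|\le1$.

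*Step 2.* Fix $\bar y$. Let $J'$ be a bounded measurable field on $\alpha^{-1}(\bar y)$ such that $J'-J_w$ has range in $R$ almost surely. We claim that $J'$ is a limit of special fields in $L^j(\mathbb P_{w,\bar y})$.

Using the pseudoinverse of $d\beta|_{\ker d\alpha}$, write $J'=J_w+d\beta\,Z$ with $Z$ measurable. The fields $J_w+d\beta\,Z1_{\{\|Z\|\le p\}}$ converge boundedly to $J'$ as $p\to\infty$. Approximate each truncated $Z$ in $L^j$ by smooth fields supported in the interior of the fibre. Extend these by a trivialization and a cutoff. This proves the claim.

*Step 3.* For (a), apply Step 2 with $J'=A$ to each word. We obtain special fields $\tilde J_w$ for which $\sum_w\mathbb E_{w,y}\{\|B_w\|\|\tilde J_w\|^j\}$ is less than the right side of (a) plus $\varepsilon$ at $y=\bar y$. By continuity, this holds near $\bar y$. Step 1 then gives the required estimate on that neighborhood. Take a finite cover and let $\varepsilon\to0$.

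For (b), take $J'=J$. Then $\mathbb E_{w,y}\|\tilde J-J\|^j$ is as small as we wish near $\bar y$. Conclude in the same way, using
$$|F[\tilde J\xi]-F[J\xi]|\le C\|F\|\,\|\tilde J-J\|\,(\|J\|+\|\tilde J-J\|)^{j-1}.\qquad\square$$

**Lemma 7.2.** *Let $s^t\in\mathcal C^k$ converge uniformly, and let continuous matrix fields $B^t$ converge uniformly to $B$. Suppose that for each $1\le j\le k$:*

(a) *$D^js^{t+1}-T^{(j)}_{B^t}D^js^t$ converges in $\mathcal F^j$ if $s^t$ converges in $\mathcal C^{j-1}$;*

(b) *$|(T_B^{(j)})^N|_e<1$ for some $N$.*

*Then $s^t$ converges in $\mathcal C^k$.*

*Proof.* Assume convergence in $\mathcal C^{j-1}$. Iterating (a) gives
$$D^js^{t+N}=(T_B^{(j)})^ND^js^t+E_tD^js^t+F_t,$$
where $\|E_t\|\to0$ and $F_t$ converges. By (b), there is $c<1$ with $\|D^js^{t+N}\|\le(c+\|E_t\|)\|D^js^t\|+C$. So $D^js^t$ is bounded.

Now apply (b) to $s^t-s^{t'}$. The finite number $\Delta\triangleq\limsup_{t,t'\to\infty}\|D^j(s^t-s^{t'})\|$ satisfies $\Delta\le c\Delta$, so it is zero. Induction on $j$ completes the proof. $\square$

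*Proof of Theorem 3.2(i).* Let $s^0=0$, and let $s_i^{t+1}$ be the best response to the other strategies $s^t_{-i}$. It is the unique solution of

$$P_i[\nabla_{a_i}u(x,(s_i^{t+1},s^t_{-i})\circ\eta)]=0.\tag{12}$$

By (1) and the implicit function theorem, $s^t\in\mathcal C^k$. By A3,
$$\|s_i^{t+1}-s_i^t\|_0\le\sum_h\theta_{ih}\|s_h^t-s_h^{t-1}\|_0.$$
Since $r_0(\Theta)<1$, the sequence converges uniformly. Its limit satisfies (2), so it is $s^\circ$.

Let $Q_i^t\triangleq-P_i[\nabla^2_{a_ia_i}u]\ge\mathrm{Id}$, with the arguments of $u$ as in (12). Applying (9) to (12) gives hypothesis (a) of Lemma 7.2, with
$$B^t_{ii}=0,\qquad B^t_{ih}=(Q_i^t\circ\eta_i)^{-1}\nabla^2_{a_ia_h}u\quad(h\ne i).$$
These fields converge uniformly to a field $B$ with $\|B_{ih}\|\le\theta_{ih}$. By Lemma 7.1(a), $|(T_B^{(j)})^N|_e\le M_N(j,\Theta)$. By (6), $r_j(\Theta)<1$ for $j\le k$, so hypothesis (b) holds too. $\square$

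*Proof of Theorem 3.2(ii).* Let $K\triangleq T_\Theta$ act on scalar strategies. For $g\in\mathcal C^k$ and $\tau\in[0,1]$, the utility
$$u=\sum_ig_i(\eta_i(x))a_i-\tfrac12|a|^2+\tfrac\tau2a^T\Theta a$$
belongs to the stated class. Its optimum is the continuous function $(\mathrm{Id}-\tau K)^{-1}g$. Suppose that all these optima belong to $\mathcal C^k$. We shall prove that $r_k(\Theta)<1$.

By the open mapping theorem, $\mathrm{Id}-\tau K$ has a bounded inverse $G_\tau$ on $\mathcal C^k$ for $\tau\in[0,1]$. Invertibility is an open condition. So there is $\tau_1>1$ such that $G_\tau$ exists and is uniformly bounded, on $\mathcal C^k$ and on $\mathcal C^0$, for $\tau\in[0,\tau_1]$.

*Step 1: action on derivatives of top order.* Let $\mathcal B$ be the space of pointwise limits $F=\lim_pD^kg_p$, where $(g_p)$ is bounded in $\mathcal C^k$ and tends to zero uniformly. Such a sequence tends to zero in $\mathcal C^{k-1}$, by the Ascoli–Arzelà theorem. The elements of $\mathcal B$ are bounded Borel fields, and we give them the supremum norm.

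Let $W$ be bounded on $\mathcal C^k$ and $\mathcal C^0$, and let $|\xi|\le1$. By the Hahn–Banach and Riesz theorems, the functional $g\mapsto D^k(Wg)(y)[\xi]$ integrates $(g,Dg,\dots,D^kg)$ against measures on the unit ball bundles, with total variation at most $\|W\|_{\mathcal C^k}$. By dominated convergence, $D^kWg_p$ converges pointwise to a field $\widehat WF\in\mathcal B$ that depends only on $F$. Moreover,
$$\|\widehat WF\|\le\|W\|_{\mathcal C^k}\|F\|.$$
The map $W\mapsto\widehat W$ preserves sums and products. By (9) and (11),

$$\widehat K^NF(y)[\xi]=\sum_w\theta_w\,\mathbb E_{w,y}\{F(\beta)[J_w\xi]\}.\tag{13}$$

*Step 2: positivity.* Write $F\ge0$ if $F(y)[\xi]\ge0$ for all $y$ and $\xi$. By (13), $\widehat K$ preserves this cone. There is $\delta>0$ such that, for $0\le\tau'\le\tau\le\tau_1$ with $\tau-\tau'\le\delta$,
$$G_\tau=\sum_{p\ge0}(\tau-\tau')^p(G_{\tau'}K)^pG_{\tau'}$$
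in operator norm. Starting from $G_0=\mathrm{Id}$, finitely many such steps show that $\widehat G_{\tau_1}$ preserves the cone. Also,
$$G_{\tau_1}=\sum_{p\le N}\tau_1^pK^p+\tau_1^{N+1}K^{N+1}G_{\tau_1}.$$
Hence, with $C$ independent of $N$,

$$\widehat K^NF(y)[\xi]\le\tau_1^{-N}\,\widehat G_{\tau_1}F(y)[\xi]\le C\tau_1^{-N}\|F\|\qquad(F\ge0,\ |\xi|\le1).\tag{14}$$

*Step 3: test fields.* Let $S$ be an embedded submanifold of positive codimension in some $Y_h$. Let $\psi\ge0$ be smooth and compactly supported in a tubular neighborhood of $S$, and let $\rho$ be the normal distance to $S$ there. Choose a smooth, even, compactly supported $\chi$ with $\chi(r)=r^k/k!$ near zero.

Since $k$ is even, the functions $\psi\,\delta^k\chi(\rho/\delta)$ are smooth. As $\delta\to0$, they stay bounded in $\mathcal C^k$ and tend to zero uniformly. Their $k$th derivatives converge pointwise to

$$F_{S,\psi}(y')[\xi]\triangleq\psi(y')\,1_S(y')\,\operatorname{dist}(\xi,T_{y'}S)^k.$$

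So $F_{S,\psi}\in\mathcal B$ and $F_{S,\psi}\ge0$.

*Step 4: choice of the test field.* Fix $N$, $i$, $y\in Y_i$, and $\varepsilon>0$. Consider the finite measure $\mathfrak m\triangleq\sum_w\theta_w\mathbb P_{w,y}$ on the disjoint union of the fibres $\alpha^{-1}(y)$. By analyticity, the restriction of $\beta$ to these fibres has locally constant rank off a null set. Also, $\sigma=0$ wherever $R$ is the whole tangent space.

By the rank theorem, the set $\{\sigma>0\}$ is therefore covered, up to measure $\varepsilon$, by finitely many open sets $U_p$ with the following property. The set $\beta(U_p)$ lies in an embedded submanifold $S_p$ of positive codimension, and $R=TS_p$ on $U_p$. Order these sets so that $\dim S_p$ is nondecreasing.

Choose compact sets $E_p\subseteq S_p\setminus\bigcup_{q<p}S_q$ that cover $\bigcup_pS_p$ up to $\beta_*\mathfrak m$-measure $\varepsilon$. Choose cutoffs $0\le\psi_p\le1$ as in Step 3, with disjoint supports and with $\psi_p=1$ on $E_p$. Then $F\triangleq\sum_pF_{S_p,\psi_p}$ satisfies $F\ge0$ and $\|F\|\le1$.

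Suppose that $z\in U_q$ and $\beta(z)\in E_p$. Then $p\le q$, so $\dim S_p\le\dim R(z)$. On the other hand, $R(z)\subseteq TS_p$ for almost every $z\in\beta^{-1}(S_p)$, because the differential of a smooth function vanishes almost everywhere on its zero set. So $R(z)=TS_p$ for almost every such $z$. Consequently $F(\beta)[J_w\xi]=|A\xi|^k$ on $\{\sigma>0\}$, outside a set of measure $2\varepsilon$.

Sum (13) over an orthonormal basis of $T_yY_i$, for which $\sum_\xi|A\xi|^k\ge d_i^{-k/2}\sigma^k$. Apply (14) and let $\varepsilon\to0$. We obtain $M_N(k,\Theta)\le C'\tau_1^{-N}$ with $C'$ independent of $N$. Thus $r_k(\Theta)\le1/\tau_1<1$. $\square$

*Proof of Corollary 3.3.* If $\Lambda\le1$, use (6) and Theorem 3.2(i). If $\Lambda>1$ and $0<\varepsilon<1$, then $r_k(\varepsilon\Theta_*)=\varepsilon r_k(\Theta_*)\to\infty$. Apply Theorem 3.2(ii) with a large even $k$. $\square$

*Proof of Theorem 3.4.* Put $B\triangleq\mathrm{Id}-Q/L$, $q\triangleq1-\mu/L$, and $f_i\triangleq P_i[g_i]/L$. The operator $T_B$ has norm at most $q$ on $L^2$, and (2) gives $s^\circ=\sum_{N\ge0}T_B^Nf$.

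Deleting an immediate repetition of a letter from a word does not change the law of $\sigma$, since such a step leaves the observation unchanged. Also $\|B_{ih}\|\le1$ and $r_j(\Theta_*)\le1$. With $M_0\triangleq1$, Lemma 7.1(a) gives
$$|(T_B^{(j)})^N|_e\le\sum_{p=0}^N\binom Np(n-1)^pM_p(j,\Theta_*)\le C_j(2n-1)^N.$$
So for each $j\ge1$ there is $N$ such that $\|D^jT_B^N\tilde f\|\le(2n)^N\|D^j\tilde f\|+C\|\tilde f\|_{j-1}$ for all $\tilde f\in\mathcal C^j$. Since $\|T_B\|_{\mathcal C^0}\le n$, iteration and induction on the order give $\|T_B^Nf\|_k\le C_k(3n)^N$ for all $k$ and $N$.

Let $\bar d\triangleq\max_id_i$ and $j<k$. The Gagliardo–Nirenberg inequality gives
$$\|T_B^Nf\|_j\le C\,q^{N(1-\delta)}(3n)^{N\delta},\qquad\delta=\frac{j+\bar d/2}{k+\bar d/2}.$$
For fixed $j$ and large $k$, this decays geometrically. So the series converges in every $\mathcal C^j$. $\square$

*Proof of Theorem 3.5.* Theorem 3.4 and Corollary 3.3 show that (a) implies (c) and (d).

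*Each of (c) and (d) implies (b).* Suppose that a loop $(x_1,\dots,x_N)$ has magnification different from one. By reversing and repeating it, we may assume that its magnification exceeds one and that $N\ge3$. Read indices modulo $N$.

Choose smooth cutoffs $0\le\phi_t\le1$ with $\phi_t(x_t)=1$. Take each one supported in a neighborhood where the sets $\{\eta_{i_{t-1}}=y_{t-1}\}$ and $\{\eta_{i_t}=y_t\}$ coincide. For each $t$, give DM $i_t$ a scalar decision $a^{(t)}$, and let
$$u=\sum_t\Big(g_t(\eta_{i_t}(x))\,a^{(t)}-\tfrac12(a^{(t)})^2+\theta\,\phi_t(x)\,a^{(t-1)}a^{(t)}\Big).$$
A DM not on the loop receives an uncoupled term $-a_i^2/2$. For small $\theta$, A2 and A3 hold. Conditions (2) read $s=g+\theta Ks$, where
$$(Ks)^{(t)}=P_{i_t}\big[\phi_{t+1}\,s^{(t+1)}\circ\eta_{i_{t+1}}+\phi_t\,s^{(t-1)}\circ\eta_{i_{t-1}}\big].$$

By the choice of the supports, the $k$-jet of $(Ks)^{(t)}$ at $y_t$ depends only on the $k$-jets of $s^{(t\pm1)}$ at $y_{t\pm1}$. So $K$ induces a linear map on a finite-dimensional space of jets. This map is block triangular with respect to the order of differentiation.

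For even $k$, its block $\Gamma$ of order $k$ is a nonnegative matrix, by (9), and
$$\Gamma_{t,t+1}=P_{i_t}[\phi_{t+1}\,m_{i_ti_{t+1}}^k](y_t).$$
Thus $\liminf_k\Gamma_{t,t+1}^{1/k}\ge m_{i_ti_{t+1}}(x_{t+1})$. The Perron eigenvalue $\lambda_k$ of $\Gamma$ is at least $(\prod_t\Gamma_{t,t+1})^{1/N}$, so it tends to infinity.

Take $k$ large and even, and set $\theta=1/\lambda_k$. Then $\mathrm{Id}-\theta K$ is singular on the jets. Choose a smooth $g$ whose jets lie outside its range. The equation $s=g+\theta Ks$ has no $\mathcal C^k$ solution, which contradicts both (c) and (d).

*(b) implies (a).* We use a closing argument of the kind found in [15, 18]. By analyticity, on each component of a fibre of $\eta_i$, the map $\eta_h$ either is constant or has nonzero differential almost everywhere. In the first case the step is rigid, because the two fibres have the same dimension. In the second case it almost surely has sensitivity zero. Thus, for almost every chain without repeated consecutive letters, either $\sigma=0$, or all steps are rigid and $\sigma$ is the magnification.

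Suppose that $\Lambda>1$. By Lemma 3.1, there is $\lambda>0$ such that, for every $N$, some chain of $N$ rigid steps has magnification at least $\exp(\lambda N)$.

Call a rigid step *regular* if $d\eta_i\wedge d\eta_h$ vanishes identically on the component of $X$ containing it. Nonregular rigid steps start from only finitely many pairs $(i,y)$. Otherwise, by local triviality, infinitely many fibre components on which $d\eta_i\wedge d\eta_h=0$ would accumulate on a fibre component. This analytic form would then vanish on the whole component of $X$.

Erase the loops based at these finitely many pairs. By (b), the magnification is unchanged, and a bounded number of nonregular steps remains. The magnifications of single steps are bounded. Hence there is $\lambda'>0$ such that, for all large $N$, some chain of at most $N$ regular steps has magnification at least $\exp(\lambda'N)$.

Let $\ell_t$ be the logarithm of the magnification of its first $t$ steps, minus $\lambda't/2$. This sequence has bounded increments and reaches $\lambda'N/2$. So it has at least $cN$ record times, i.e., times $t$ with $\ell_t\ge\ell_r$ for all $r<t$. For such $t$, steps $r+1,\dots,t$ have magnification at least $\exp(\lambda'(t-r)/2)$.

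Near a regular step, $\eta_i$ is a local diffeomorphism applied to $\eta_h$. By compactness, there is $\delta>0$ such that each of these backward maps is defined on the $\delta$-neighborhood of the observation, and the logarithm of the modulus of its derivative varies there by at most $\lambda'/4$. By backward induction from a record time $t$, the composition from time $t$ to time $r$ is defined on the closed $\delta$-neighborhood of $y_t$. Its Lipschitz constant there is at most $\exp(-\lambda'(t-r)/4)$.

For large $N$, two record times $r<t$ have $i_r=i_t$ and
$$\operatorname{dist}(y_r,y_t)\le(1-\exp(-\lambda'/4))\,\delta.$$
The composition is then a contraction of that neighborhood into itself. Its fixed point gives a loop of magnification greater than one, contrary to (b). $\square$

For Theorem 3.6 we need a geometric lemma. Let $d\triangleq\dim X$.

**Lemma 7.3.** *Let A4 hold, and let $w$ have all its letters in $I$. Suppose that $(i_1,\dots,i_N)$ contains $d+1$ disjoint blocks of consecutive letters, each containing every member of $I$. Then, for every $y$, one has $R=\ker d\pi_{I,i_N}$ $\mathbb P_{w,y}$-almost surely.*

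*Proof.* We first record a fact about a smooth map $\phi$ from an open subset of a Euclidean space into $X$. Suppose that the values at $\phi(z)$ of smooth vector fields $Z$ and $Z'$ lie in the range of $d\phi(z)$ for all $z$ in a measurable set $E$. Then the same holds for $[Z,Z']$ at almost every $z\in E$.

To see this, restrict to the part of $E$ where the rank is $r$. Locally, slice the domain into parallel $r$-dimensional pieces on which $\phi$ is an embedding. Let $S$ be the image of a slice, and let $\psi$ be a local defining map of $S$, after extending $X$ past its boundary if necessary. The maps $Z\psi$ and $Z'\psi$ vanish on the image of the part of $E$ in the slice. So their differentials along $S$ vanish almost everywhere on it. At those points $Z$ and $Z'$ are tangent to $S$, whence $[Z,Z']\psi=0$. Fubini's theorem proves the fact.

Now let $W_t(z)$ be the range of the differential of $z\mapsto x_t$ on $\alpha^{-1}(y)$. Since $\eta_I$ is constant along chains, $W_t\subseteq V_I(x_t)$. The constraints defining a chain give

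$$W_{t+1}=d\eta_{i_t}(x_{t+1})^{-1}\big(d\eta_{i_t}(x_t)W_t\big).\tag{15}$$

Hence $\dim W_{t+1}=\dim(W_t+V_{i_t}(x_t))$. Call the time $t$ *idle* if $V_{i_t}(x_t)\subseteq W_t$. Each chain has at most $d$ times that are not idle, so one of the blocks is entirely idle.

Fix a block $[t_0,t_1]$, and let $E$ be the set of chains for which it is idle. Put $I_t\triangleq\{i_{t_0},\dots,i_t\}$. We claim that $V_{I_t}(x_t)\subseteq W_t$ almost everywhere on $E$, for $t_0\le t\le t_1$.

This is clear for $t=t_0$. Suppose that it holds for $t-1$. Since $\eta_{I_{t-1}}$ factors through $\eta_{i_{t-1}}$, (15) gives $V_{I_{t-1}}(x_t)\subseteq W_t$. Also $V_{i_t}(x_t)\subseteq W_t$, because $t$ is idle. By the fact above, $W_t$ contains the iterated brackets of sections of $V_i$, $i\in I_t$, almost everywhere on $E$. By A4 and compactness, finitely many of these sections and brackets span $V_{I_t}$ everywhere. The claim follows.

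Thus $W_{t_1}=V_I(x_{t_1})$ almost everywhere on $E$. By (15), this persists up to time $N$. Hence $R=d\eta_{i_N}W_N=\ker d\pi_{I,i_N}$. $\square$

**Lemma 7.4.** *Let A4 hold and $0<q<q'<1$. Let $\mathfrak B_I$ be the set of continuous matrix fields that vanish outside the $I\times I$ block and have norm at most $q$ at every point. Then:*

(a) *$\|T_{B_1}\cdots T_{B_N}\|_{\mathcal C^0}\le C(q')^N$ for all $N$ and all $B_1,\dots,B_N\in\mathfrak B_I$;*

(b) *$|(T_B^{(j)})^N|_e\le C_{B,j}(q')^N$ for all $N$, all $B\in\mathfrak B_I$, and all $j\ge1$.*

*Proof.* We use induction on $|I|$, for all $q'$ simultaneously. If $I=\{i\}$, the operators are multiplications by $P_i[B_{ii}]$, and both claims hold. Let $|I|\ge2$, and fix $q<q_1<q_2<q'$.

*Step 1: splitting the words.* Cut a word with letters in $I$, from left to right, into maximal runs that each omit some member of $I$. Call the word *rich* if it has at least $2d+3$ runs, and *poor* otherwise. Two consecutive runs contain all of $I$, so Lemma 7.3 applies to rich words. Expand a product of $N$ operators as in (11). Write it as $S+U$, the sums over the rich and the poor words.

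Group the poor words according to their cut positions, the first letter of each run, and the set of letters of each run. There are $O(N^{2d+1})$ groups. By inclusion–exclusion, a sum over runs with letter set exactly $I'$ is a signed sum, over $I''\subseteq I'$, of sums over all runs with letters in $I''$. Each of the latter is a product of operators whose fields are restricted to $I''\times I''$.

So $U$ is a signed sum of $O(N^{2d+1})$ terms. Each term is composed of at most $2d+2$ products for proper subcoalitions, of total length at least $N-2d-1$, and a bounded number of uniformly bounded factors. The induction hypothesis and (10) give

$$\|U\|_{\mathcal C^0}\le CN^{2d+1}q_1^N,\qquad|U^{(j)}|_e\le C_{B,j}N^{2d+1}q_1^N.\tag{16}$$

Here $S^{(j)}+U^{(j)}$ denotes the same splitting of $(T_B^{(j)})^N$.

*Step 2: proof of (a).* Define
$$\|f\|_*^2\triangleq\sup_{c\in Y_I}\sum_{i\in I}\mathbb E\{|f_i\circ\eta_i|^2\mid\eta_I=c\}.$$
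Each DM in $I$ knows $\eta_I$. So the conditional Jensen inequality gives $\|T_Bf\|_*\le q\|f\|_*$ for $B\in\mathfrak B_I$.

Let $w$ be rich. Let $O$ be the open set of chains that are interior to their fibre and satisfy $R=\ker d\pi_{I,i_N}$. By Lemma 7.3, $\mathbb P_{w,y}(O)=1$ for every $y$. By Dini's theorem, there is a continuous cutoff $0\le\chi\le1$, compactly supported in $O$, with $\mathbb E_{w,y}\{1-\chi\}<\varepsilon$ for all $y$.

On $O$, the map $\beta$ is a submersion from $\alpha^{-1}(y)$ to the fibre of $\pi_{I,i_N}$ over $\pi_{I,i_0}(y)$. Change variables in finitely many charts. The image of $\chi\,\mathbb P_{w,y}$ then has a density, bounded uniformly in $y$, with respect to the conditional law on that fibre. Therefore
$$\mathbb E_{w,y}|f_{i_N}(\beta)|\le\varepsilon\|f\|_0+C_{w,\varepsilon}\|f\|_*.$$

Choose first $N$ large, using (16), and then $\varepsilon$ small. We get
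$$\|T_{B_1}\cdots T_{B_N}f\|_0\le q_2^N\|f\|_0+C\|f\|_*$$
for all $B_1,\dots,B_N\in\mathfrak B_I$. Iterate this inequality and use the contraction in $\|\cdot\|_*$. A product of $pN$ operators has norm at most $C(1+p)q_2^{pN}$, which proves (a).

*Step 3: proof of (b).* Choose smooth right inverses $\Gamma_i$ of $d\pi_{I,i}$. For a rich word, put
$$J'_w(z)\triangleq\Gamma_{i_N}(\beta(z))\,d\pi_{I,i_0}(\alpha(z)).$$
Since $\pi_{I,i_N}\circ\beta=\pi_{I,i_0}\circ\alpha$, the range of $J'_w-J_w$ lies in $\ker d\pi_{I,i_N}$. By Lemmas 7.3 and 7.1(b), $|S^{(j)}-S'|_e=0$, where $S'\triangleq\sum_{w\text{ rich}}T[w,B_w,J'_w]$.

Fix $F\in\mathcal F^j$, $i\in I$, $y\in Y_i$, and $|\xi|\le1$. Extend $d\pi_{I,i}\xi$ to a continuous vector field $\hat\xi$ on $Y_I$ of no larger norm. For $h\in I$, set
$$f_h\triangleq F_h[\Gamma_h(\hat\xi\circ\pi_{I,h})].$$
Then $\|f\|_0\le C\|F\|$. Since $\eta_I$ is constant along chains, $(S'F)_i(y)[\xi]=(Sf)_i(y)$. Hence, with $C$ independent of $N$,
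$$\|S'\|\le C\|S\|_{\mathcal C^0}\le C\big(\|T_B^N\|_{\mathcal C^0}+\|U\|_{\mathcal C^0}\big).$$
Part (a) and (16) now give (b). $\square$

*Proof of Theorem 3.6.* Put $q\triangleq1-\mu/L$ and $\Psi(x,a)\triangleq a+\nabla_au(x,a)/L$. Then $\|\partial_a\Psi\|\le q$. Define $s^0=0$ and $s_i^{t+1}\triangleq P_i[\Psi_i(x,s^t\circ\eta)]$, so that $s^t\in\mathcal C^k$.

We have $s^{t+1}-s^t=T_{B_t}(s^t-s^{t-1})$, where $B_t$ is the average of $\partial_a\Psi$ on the segment from $s^{t-1}\circ\eta$ to $s^t\circ\eta$. By Lemma 7.4(a) for the whole team, $s^t$ converges uniformly. The limit satisfies (2), so it is $s^\circ$.

Apply Lemma 7.2 with $B^t\triangleq\partial_a\Psi(x,s^t\circ\eta)$. Its hypotheses follow from (9) and Lemma 7.4(b). $\square$

*Proof of Corollary 3.7.* Let $\eta_I$ consist of the coordinates observed by every member of $I$. Then $V_I=\sum_{i\in I}V_i$, so A4 holds. The utility is $(m-1)$-smooth, and Theorem 3.6 applies. $\square$

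*Proof of Proposition 4.1.* Each component of $s_i^\circ$ extends to a compactly supported $f\in\mathcal C^k(\mathbb R^{d_i})$. Since $k>1+d_i/2$, the Cauchy–Schwarz inequality gives $\int|\omega||\hat f(\omega)|\,d\omega<\infty$. For such $f$ and any probability with bounded support, [3, Theorem 1] provides an affine combination of $\nu$ sigmoidal ridge functions with mean square error $O(1/\nu)$. Apply (7). $\square$

*Proof of Proposition 5.1.* We solve the problem with utility (8) for all $0\le\kappa<1$ and $0<\theta<1$. Instance A is the case $\kappa=0$. Put $g(\omega)\triangleq\cos(2\pi\omega)/\varphi(\omega)$ and $Uf(\omega)\triangleq\varphi(\omega)f(b\omega)$. The adjoint in $L^2(\mathbb T)$ is
$$U^*f(y)=\frac1b\sum_{b\omega=y}\varphi(\omega)f(\omega).$$
The sum of $\cos2\pi\omega$ over $\{b\omega=y\}$ vanishes. So $U^*U=\mathrm{Id}$, $U^*g=0$, and $P_2[\varphi^{2e}]=1$. Conditions (2) become
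$$s_1=g+\tfrac\theta2(s_2+Us_2),\qquad s_2=\tfrac\theta2(s_1+U^*s_1).$$

The series $W\triangleq\sum_{t\ge0}\zeta^{2t}U^tg$ converges in $L^2$ and satisfies

$$W=g+\zeta^2UW,\qquad U^*W=\zeta^2W.\tag{17}$$

Substitution, with $\theta/2=\zeta/(1+\zeta^2)$, shows that $s_1=(1+\zeta^2)W$ and $s_2=\zeta s_1$ solve the system. For $\kappa=0$, this is the stated formula.

The fibres are finite, so $R=0$. A step from DM 1 multiplies displacements by $1$ or $b$, and a step from DM 2 multiplies them by $1$ or $1/b$. Each alternative has conditional probability $1/2$. Hence
$$r_k^2=\theta^2(1+b^k)(1+b^{-k})/4,$$
which gives the values of $r_k$ and $\Lambda$.

Since $1/\theta=\cosh\ln\zeta$, we have $r_k<1$ iff $\zeta^2b^k<1$. In that case the series can be differentiated $k$ times. Otherwise the Fourier coefficients of its $k$th derivative do not tend to zero, so it is not of class $\mathcal C^k$. Finally, Hardy [10] proved that $\sum_ta^t\cos(2\pi b^ty)$ has no finite derivative anywhere when $0<a<1$ and $ab\ge1$. $\square$

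*Proof of Proposition 5.2.* The strategy $s_1$ has at most $4\nu$ intervals of monotonicity. This is clear for ramps and steps. For Gaussians, we use the fact that a nonzero combination of $p$ Gaussians with distinct variances has at most $2(p-1)$ zeros [13]. The derivative $s_1'$ is a pointwise limit of such combinations with $p=2\nu$, so it has at most $4\nu-2$ sign changes.

Truncate $s_1$ at $\pm\sup|s_1^\circ|$. This does not increase its distance from $s_1^\circ$, and the result has total variation $O(\nu)$. Its Fourier coefficient at the frequency $b^t$ is at most $C\nu b^{-t}$ in modulus. That of $s_1^\circ$ is at least $b^{-\gamma t}/2$.

Take the least $t$ with $b^{(1-\gamma)t}\ge4C\nu$. Then
$$\|s_1-s_1^\circ\|_{L^2}\ge b^{-\gamma t}/4\ge c\,\nu^{-\gamma/(1-\gamma)}.$$
Apply (7). $\square$

*Proof of Proposition 5.3.* Both strategies are positive multiples of $W$. By (17), $W(y)=g(y)+\zeta^2\varphi(y)W(by)$ almost everywhere. Suppose that $W$ is essentially bounded on an interval. The identity then bounds it on the images of that interval under repeated multiplication by $b$, and hence on all of $\mathbb T$.

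Since $\zeta^2\varphi(0)=1$ and $g(0)>0$, it follows that
$$W(y)-W(by)=g(y)+(\zeta^2\varphi(y)-1)W(by)\ge g(0)/2$$
for almost every small $y>0$. So $W(y/b^t)\ge W(y)+t\,g(0)/2$ for all $t$ and almost every such $y$. This contradicts essential boundedness. $\square$

## References

[1] A. Araujo, *The once but not twice differentiability of the policy function*, Econometrica, 59 (1991), pp. 1383–1393.

[2] R. J. Aumann, *Agreeing to disagree*, Ann. Statist., 4 (1976), pp. 1236–1239.

[3] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), pp. 930–945.

[4] M. Christ, A. Nagel, E. M. Stein, and S. Wainger, *Singular and maximal Radon transforms: Analysis and geometry*, Ann. of Math., 150 (1999), pp. 489–577.

[5] G. Gnecco and M. Sanguineti, *Team optimization problems with Lipschitz continuous strategies*, Optim. Lett., 5 (2011), pp. 333–346.

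[6] G. Gnecco, M. Sanguineti, and M. Gaggero, *Suboptimal solutions to team optimization problems with stochastic information structure*, SIAM J. Optim., 22 (2012), pp. 212–243.

[7] V. M. Gundlach and Y. Latushkin, *A sharp formula for the essential spectral radius of the Ruelle transfer operator on smooth and Hölder spaces*, Ergodic Theory Dynam. Systems, 23 (2003), pp. 175–191.

[8] S. Guo, H. Xu, and L. Zhang, *Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces*, preprint, arXiv:1710.04968, 2017.

[9] M. Hairer and J. C. Mattingly, *Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing*, Ann. of Math., 164 (2006), pp. 993–1032.

[10] G. H. Hardy, *Weierstrass's non-differentiable function*, Trans. Amer. Math. Soc., 17 (1916), pp. 301–325.

[11] L. Hörmander, *Hypoelliptic second order differential equations*, Acta Math., 119 (1967), pp. 147–171.

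[12] C. T. Ionescu Tulcea and G. Marinescu, *Théorie ergodique pour des classes d'opérations non complètement continues*, Ann. of Math., 52 (1950), pp. 140–147.

[13] A. T. Kalai, A. Moitra, and G. Valiant, *Efficiently learning mixtures of two Gaussians*, in Proceedings of the 42nd ACM Symposium on Theory of Computing, 2010, pp. 553–562.

[14] J. Marschak and R. Radner, *Economic Theory of Teams*, Yale University Press, New Haven, CT, 1972.

[15] V. A. Pliss, *On a conjecture of Smale*, Differ. Uravn., 8 (1972), pp. 268–282.

[16] R. Radner, *Team decision problems*, Ann. Math. Statist., 33 (1962), pp. 857–881.

[17] D. Ruelle, *The thermodynamic formalism for expanding maps*, Comm. Math. Phys., 125 (1989), pp. 239–262.

[18] R. Sacksteder, *Foliations and pseudogroups*, Amer. J. Math., 87 (1965), pp. 79–102.

[19] D. Samet, *Iterated expectations and common priors*, Games Econom. Behav., 24 (1998), pp. 131–141.

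[20] Z. Su and H. Xu, *Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis*, preprint, arXiv:2511.15457, 2025.
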